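# The Cost of Forgetting Defined Variables in Approximate Knowledge Compilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean functions are usually compiled through encodings whose auxiliary variables are defined by the input variables. For exact compilation into d-DNNF, such variables can be forgotten at no cost in size. We ask whether this remains true for the strong approximations of de Colnet and Mengel under the uniform distribution, and show that it does not. For every fixed $\varepsilon<1$, there are functions on $n$ variables whose strong $\varepsilon$-approximations need d-DNNFs of size $2^{\Omega(n)}$, although an encoding with $O(\log n)$ defined variables is approximated with error $2^{-\Omega(n)}$ by a d-DNNF of polynomial size. For a constant number $\ell$ of defined variables, we show that the error that can be guaranteed after forgetting has a sharp threshold at $1-2^{-\ell}$. Structured d-DNNFs behave differently: when their error is $2^{-\Omega(n)}$, defined variables can be forgotten with polynomial overhead and inverse polynomial additional error. When their error is only inverse polynomial, this is impossible even for OBDDs.

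## 1 Introduction

Knowledge compilation translates Boolean functions into representations on which reasoning is efficient [Darwiche and Marquis, 2002]. For counting and probabilistic inference, the usual target is deterministic decomposable negation normal form (d-DNNF). Since exact d-DNNFs are often too large, de Colnet and Mengel [2020] studied approximate ones. They introduced *strong approximation*, which measures the number of errors relative to the number of models.

One of their reasons for this definition was the use of auxiliary variables. A compiler typically receives an encoding of the function, such as a Tseitin encoding, in which additional variables are determined by the inputs. These *defined* variables enlarge the space of assignments but leave the number of models unchanged. So they do not affect the error budget of a strong approximation, and in this sense de Colnet and Mengel describe their notion as insensitive to them.

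In this paper, we ask whether the *size* of strong approximations is insensitive to defined variables as well. If an encoding of $f$ has a small and accurate approximation, does $f$ have one? For exact compilation the answer is yes, since forgetting defined variables preserves determinism [Kiesel and Eiter, 2023]. The question also bears on preprocessors that eliminate defined variables before counting [Lagniez et al., 2020]. To our knowledge, it has not been considered for approximations.

We show that the answer is no. All our results are for the uniform distribution, and our hard functions are obtained by the probabilistic method. For every fixed $\varepsilon<1$, we construct functions on $n$ variables whose strong $\varepsilon$-approximations need d-DNNFs of size $2^{\Omega(n)}$, but which have an encoding that a polynomial size FBDD approximates with error $2^{-\Omega(n)}$. Both bounds are optimal up to the constants in the exponents: every function has a d-DNNF of size $O(2^n)$, and an error below $2^{-n}$ forces exactness. The encoding has $O(\log n)$ defined variables. We also settle the case of a constant number $\ell$ of them. Starting from a vanishing error, one can always reach error $1-2^{-\ell}+o(1)$ without increasing the size, while any constant error below $1-2^{-\ell}$ may require size $2^{\Omega(n)}$. So a single defined variable can already save an exponential factor.

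We then give a positive result for structured d-DNNFs, which include OBDDs and SDDs. An approximation of size $s$ and error $\varepsilon$ of any encoding yields an approximation of the function with error $\varepsilon+\eta$ and size $(ns/\eta)^{O(1+n/\log(1/\varepsilon))}$. For polynomial $s$ and $1/\eta$, this is polynomial when $\varepsilon=2^{-\Omega(n)}$ and subexponential when $\varepsilon=n^{-\omega(1)}$. We show that no fixed inverse polynomial error suffices for a subexponential bound, even for OBDDs approximating Tseitin encodings.

The closest earlier results rest on a function of Sauerhoff [2003], a disjunction of two small OBDDs that needs large d-DNNFs [Bova et al., 2016]. Oztok and Darwiche [2017] showed that forgetting one variable can separate DNNF from d-DNNF exponentially, but such a variable cannot be a defined one. Leland and Choi [2025] used Sauerhoff's bounds to separate the two languages for weak approximation with error below $1/4$. In Sauerhoff's function, the two disjuncts share a constant fraction of the models. For our question, the disjuncts must be almost disjoint, and we show that hardness survives even an exponentially small overlap. Recently, DNF was separated from exact d-DNNF, superpolynomially by van Bremen and Pote [2026] and exponentially by Mengel and Vinall-Smeeth [2026], whose bound is $2^{\Omega(\sqrt n)}$ for an explicit 3-DNF on $n$ variables. As a by-product, we get polynomial size DNFs, of logarithmic width, with a bound of $2^{\Omega(n)}$ that holds for any fixed relative error below $1$.

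Our main lower bound borrows from communication complexity. We use the decomposition of rectangles into dense parts of Göös et al. [2016; 2017]. We also compare inputs having one witness with inputs having several, as Klauck [2010] does for set intersection under a fixed partition.

**Outline of the paper.** Section 2 contains preliminaries and Section 3 introduces encodings. We treat a constant number of defined variables in Section 4 and prove the main lower bound in Section 5. Section 6 is about structured circuits. We conclude in Section 7. The proofs of some auxiliary lemmas are in the appendix.

## 2 Preliminaries

Throughout, $X$ is a set of $n\ge 2$ Boolean variables, $[m]=\{1,\dots,m\}$, and logarithms are in base 2. We identify a Boolean function $f$ with its set of models and write $|f|$ for their number. For $f$ over $X$, we set $\mu(f)=|f|/2^n$. We write $a=b\pm c$ for $|a-b|\le c$. Given functions $R_1,\dots,R_m$ and $J\subseteq[m]$, we let $R_J=\bigwedge_{j\in J}R_j$.

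**Circuits.** A *DNNF* is a circuit with fan-in 2 AND and OR gates over literals and constants in which the two inputs of each AND gate mention disjoint sets of variables. It is a *d-DNNF* if the two inputs of each OR gate have no common model. Its size is its number of gates. A *vtree* is a rooted full binary tree whose leaves are the variables. A DNNF is *structured* [Pipatsrisawat and Darwiche, 2008] if, for some vtree, each AND gate has a node whose two subtrees contain the variables of its first and second input, respectively.

An *FBDD* is a binary decision diagram that tests every variable at most once on each path. It is an *OBDD* if all paths follow one variable order. FBDDs translate into d-DNNFs, and OBDDs into structured d-DNNFs, with linear overhead.

**Rectangle covers.** A *rectangle* for a partition $(X_1,X_2)$ of $X$ is a set $A_1\times A_2$, where $A_i$ is a set of assignments to $X_i$. The partition and the rectangle are *balanced* if $|X_1|,|X_2|\ge n/3$.

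**Theorem 1** [Bova et al., 2016]. *A function computed by a d-DNNF of size $s$ is a disjoint union of at most $s$ balanced rectangles, possibly for different partitions.*

**Strong approximation.** A function $\tilde f$ is a *strong $\varepsilon$-approximation* of $f$ if $|f\oplus\tilde f|\le\varepsilon|f|$. We call $\varepsilon$ the *error*. The constant $0$ has error $1$, so only $\varepsilon<1$ is of interest. In that case
$$|\tilde f\wedge f|\ge(1-\varepsilon)|f|\qquad\text{and}\qquad|\tilde f|\le2|f|.\tag{1}$$

## 3 Encodings with Defined Variables

**Definition 1** (Encoding). A function $F$ over $X\cup Y$ is an *encoding* of a function $f$ over $X$ if every model of $f$ extends to exactly one model of $F$, and no other assignment to $X$ extends to a model of $F$. The variables in $Y$ are its *defined variables*.

Note that $|F|=|f|$. An approximation of $F$ may accept several extensions of the same assignment $\mathbf x$, provided that this happens rarely. All our separations exploit this freedom in the same way.

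Let $f=R_1\vee\dots\vee R_m$ be satisfiable, and call $\nu=\sum_{i<j}|R_i\wedge R_j|/|f|$ the *overlap* of this disjunction. The *index encoding* of $f$ has $\lceil\log m\rceil$ defined variables, which spell out the least $j$ with $R_j(\mathbf x)=1$. The *Tseitin encoding* is $(y_1\vee\dots\vee y_m)\wedge\bigwedge_j(y_j\leftrightarrow R_j)$.

**Lemma 1.** *Assume that every $R_j$ has an OBDD of size at most $s$.*

*a) The index encoding has a strong $\nu$-approximation computed by an FBDD of size $O(ms)$.*

*b) If the OBDDs have the same order, then the Tseitin encoding has a strong $3\nu$-approximation computed by an OBDD of size $O(m^2+ms)$.*

*Proof.* For a), read the index $j$ and then evaluate $R_j$, rejecting if the defined variables do not spell an index. For b), check that exactly one $y_j$ is true and then evaluate $R_j$. Suppose that $\mathbf x$ satisfies $N$ of the $R_j$. If $N\le1$, no extension of $\mathbf x$ is an error. Otherwise there are $N-1\le\binom N2$ errors in case a) and $N+1\le3\binom N2$ errors in case b). Summing $\binom N2$ over all $\mathbf x$ gives $\nu|f|$. ∎

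It thus suffices to find small OBDDs with little overlap whose disjunction is hard to approximate. The discrepancy bound of de Colnet and Mengel cannot show this hardness. Indeed, such a disjunction is a union of polynomially many balanced rectangles without false positives, and one of them has large discrepancy. We will argue instead about the rare assignments that satisfy several $R_j$. They are irrelevant for the error, but determinism has to hold on them too.

## 4 Large d-DNNFs after Forgetting a Few Variables

We begin with what can be saved by conditioning.

**Lemma 2.** *Assume that an encoding of $f$ with $\ell$ defined variables has a strong $\varepsilon$-approximation computed by a d-DNNF of size $s$. Then $f$ has a strong $(1-(1-\varepsilon)2^{-\ell})$-approximation computed by a d-DNNF of size at most $s$.*

*Proof.* Let $F$ be the encoding, $G$ its approximation and $G_{\mathbf y}=G(\cdot,\mathbf y)$. We have $|f|-|f\oplus G_{\mathbf y}|=|G_{\mathbf y}\wedge f|-|G_{\mathbf y}\wedge\neg f|$. Since $F$ entails $f$, the sum of these numbers over all $\mathbf y$ is at least
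$$|G\wedge F|-|G\wedge\neg F|=|F|-|F\oplus G|\ge(1-\varepsilon)|f|.$$
So one of them is at least $(1-\varepsilon)2^{-\ell}|f|$. Condition the d-DNNF on this $\mathbf y$. ∎

Lemma 2 keeps only one of the $2^\ell$ branches. It turns out that, at subexponential size, this is essentially the best one can do.

**Theorem 2.** *Let $\ell\ge1$ and $0\le\varepsilon<1-2^{-\ell}$ be fixed. For every large enough prime $n$, there is a function $f$ on $n$ variables such that*

*a) an encoding of $f$ with $\ell$ defined variables has a strong $O(1/n)$-approximation computed by an FBDD of size $O(n^2)$, and*

*b) any d-DNNF computing a strong $\varepsilon$-approximation of $f$ has size $2^{\Omega(n)}$.*

In the spirit of Sauerhoff's function, we use OBDDs whose orders are incompatible. Let $m=2^\ell$. An edge *crosses* a partition of $X$ if it has one endpoint on each side.

**Lemma 3.** *For large $n$, there are Hamiltonian paths $P_1,\dots,P_m$ on $X$ such that at most $\sqrt n$ edges lie on more than one path and, for every balanced partition, all paths but at most one have at least $n/20$ crossing edges.*

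Let $x_{j,1},\dots,x_{j,n}$ be the variables in the order of $P_j$. Define
$$Q_j(\mathbf x)=\sum_{i=1}^{n-1}i\,x_{j,i}\,x_{j,i+1}\bmod n,$$
and let $R_j$ accept $\mathbf x$ if $Q_j(\mathbf x)=0$. Remembering the partial sum and the last bit gives an OBDD of size $O(n^2)$ for $R_j$. Let $\zeta$ be the complex number $\exp(2\pi\sqrt{-1}/n)$. For $\lambda\in\mathbb Z_n^m$, write $\lambda\cdot Q=\sum_j\lambda_jQ_j$.

**Claim 1.** *There is $c>0$, depending only on $m$, with the following property. If $\lambda_j\ne0$ and $r$ is a rectangle whose partition is crossed by at least $n/20$ edges of $P_j$, then $|\mathrm E_{\mathbf x}[r(\mathbf x)\zeta^{\lambda\cdot Q(\mathbf x)}]|\le2^{-cn}$ for uniform $\mathbf x$.*

*Proof.* The edges of $P_j$ that lie on no other path have distinct nonzero coefficients in $\lambda\cdot Q$, because $n$ is prime. So at least $n/20-\sqrt n-n/50\ge n/40$ crossing edges have a coefficient in $[n/100,99n/100]$. The union of the paths has degree at most $2m$. We can thus greedily choose $t\ge n/(320m^2)$ of these edges that form an induced matching in the union.

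Fix all variables outside the matching. Then $\lambda\cdot Q$ is the sum of an affine function and the $t$ monomials of the matching. The conditional expectation therefore has the form $4^{-t}v_1^\top(\bigotimes_eM_e)v_2$. Here $v_1,v_2$ have $2^t$ entries of modulus at most $1$, and
$$M_e=\begin{pmatrix}1&1\\1&\zeta^{a_e}\end{pmatrix},$$
where $a_e$ is the coefficient of the edge $e$. The squared spectral norm of $M_e$ is $2+|1+\zeta^{a_e}|\le4\cos^2(\pi/200)$. So the conditional expectation has modulus at most $\cos(\pi/200)^t$, and averaging proves the claim. ∎

*Proof of Theorem 2.* Let $f=\bigvee_jR_j$. We use the expansion $R_J=n^{-|J|}\sum_\lambda\zeta^{\lambda\cdot Q}$, where $\lambda$ ranges over the vectors that vanish outside $J$. The constant $1$ is a rectangle for every partition, in particular for one that alternates along a given path. So Claim 1 gives $\mu(R_J)=n^{-|J|}\pm2^{-cn}$. Hence $\mu(f)=m/n\pm O(1/n^2)$, the overlap is $O(1/n)$, and a) follows from Lemma 1.

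For a balanced rectangle $r$, choose $j(r)$ such that every other path has at least $n/20$ crossing edges. Claim 1 bounds all terms of the expansion in which $\lambda$ is nonzero outside $j(r)$. Thus
$$\mu(r\wedge R_{[m]})=n^{1-m}\mu(r\wedge R_{j(r)})\pm2^{-cn},$$
$$\mu(r\wedge R_i)=\mu(r)/n\pm2^{-cn}\quad\text{for }i\ne j(r).$$

Suppose that a strong $\varepsilon$-approximation $\tilde f$ is a disjoint union of $K\le2^{cn/2}$ balanced rectangles. By disjointness, the values $\mu(r\wedge R_{[m]})$ sum to at most $\mu(R_{[m]})$. Therefore
$$\mu(\tilde f\wedge f)\le\sum_r\sum_i\mu(r\wedge R_i)\le n^{m-1}\mu(R_{[m]})+\frac mn\mu(\tilde f)+O(Kn^m2^{-cn}).$$
By (1), the right-hand side is $1/n+O(1/n^2)$, while the left-hand side is at least $(1-\varepsilon)\mu(f)$. So $1-\varepsilon\le1/m+O(1/n)$, which is false for large $n$. Theorem 1 now gives b). ∎

## 5 Large d-DNNFs for Exponentially Accurate Encodings

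The encodings of Section 4 are approximated with error $O(1/n)$, so one might hope that a much smaller error restores the behavior of the exact case. Our main result rules this out.

**Theorem 3.** *Let $0\le\varepsilon<1$ be fixed. For every large enough $n$, there is a function $f$ on $n$ variables such that*

*a) an encoding of $f$ with $\lceil2\log n\rceil$ defined variables has a strong $2^{-\Omega(n)}$-approximation computed by an FBDD of size $n^{O(1)}$, and*

*b) any d-DNNF computing a strong $\varepsilon$-approximation of $f$ has size $2^{\Omega(n)}$.*

The same construction gives a version for OBDDs and encodings in CNF, with a larger error.

**Theorem 4.** *Let $0\le\varepsilon<1$ and $a\ge1$ be fixed. For every large enough $n$, there is a DNF $f$ on $n$ variables, of size $n^{O(1)}$ and width $O(\log n)$, such that*

*a) an encoding of $f$ given by a CNF of size $n^{O(1)}$ has a strong $n^{-a}$-approximation computed by an OBDD of size $n^{O(1)}$, and*

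*b) any d-DNNF computing a strong $\varepsilon$-approximation of $f$ has size $2^{\Omega(n)}$.*

The hidden constants may depend on $\varepsilon$ and $a$. We make no attempt to optimize them.

**The functions.** Fix an integer $k\ge2$ and a constant $C\ge1000k$. Let $n$ be large and set
$$m=n^2,\qquad b=\lceil C\log n\rceil,\qquad\rho=2^{-b/40},\qquad\Delta=n/200000.$$
Let $u\ge1$ be an integer with $kub\le\Delta$, and let $p=\rho^u$. Note that $\rho\le n^{-50}$ and $p^k\ge2^{-\Delta}$.

We need a function on $b$ bits that looks random under every reasonable split of its inputs, and a well spread family of blocks on which to apply it. Random choices provide both.

**Lemma 4.** *There is $h:\{0,1\}^b\to\{0,1\}$ such that $\varphi=h/\rho-1$ has the following property. Let $I_1,I_2\subseteq[b]$ be disjoint sets of size at least $b/5$, and fix all other inputs arbitrarily. Then the matrix of values of $\varphi$, indexed by the assignments to $I_1$ and $I_2$, has spectral norm at most $\rho^2\,2^{(|I_1|+|I_2|)/2}$.*

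**Lemma 5.** *One can give each $j\in[m]$ a list of $u$ pairwise disjoint ordered blocks of $b$ variables, with union $S_j\subseteq X$, such that the following holds.*

*a) For every $W\subseteq X$ with $|W|\ge n/4$, at most $n$ indices $j$ have a block with fewer than $b/5$ variables in $W$.*

*b) If $j\in J\subseteq[m]$ and $|J|\le k$, then every block of $j$ has at least $b/2$ variables outside $\bigcup_{i\in J\setminus\{j\}}S_i$.*

We define
$$R_j(\mathbf x)=\bigwedge_{B\text{ block of }j}h(\mathbf x_B)\qquad\text{and}\qquad f=\bigvee_{j=1}^mR_j.$$
Reading the blocks one after the other gives an OBDD of size $O(u2^b)$ for $R_j$. The two theorems follow from the next two lemmas, whose proofs take up the rest of the section.

**Lemma 6.** *For $1\le|J|\le k$, we have $(1-2/n)^{|J|}p^{|J|}\le\mu(R_J)\le(1+2/n)^{|J|}p^{|J|}$.*

**Lemma 7.** *If $g$ is a disjoint union of at most $2^\Delta$ balanced rectangles, then*
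$$\mu(g\wedge f)\le\big(1/k+2\mu(g)+o(1)\big)\,mp,$$
*where the term $o(1)$ does not depend on $g$.*

*Proof of Theorems 3 and 4.* Choose $k$ with $1/k<1-\varepsilon$. Since $mp=o(1)$, Lemma 6 and inclusion–exclusion show that $\mu(f)=(1\pm o(1))mp$ and that the overlap is at most $2mp$.

By (1), a strong $\varepsilon$-approximation $\tilde f$ satisfies $\mu(\tilde f)=o(1)$ and $\mu(\tilde f\wedge f)\ge(1-\varepsilon-o(1))mp$. By Lemma 7 and Theorem 1, it has no d-DNNF of size at most $2^\Delta$. This proves b) in both theorems, for every admissible $u$.

For Theorem 3, take $u=\lfloor\Delta/(kb)\rfloor$. Then $2mp=2^{-\Omega(n)}$, and Lemma 1a) applies.

For Theorem 4, take $u=1$ and $C$ so large that $6mp\le n^{-a}$. Each $R_j$ depends on only $b$ variables, so it has an OBDD of size $O(2^b)$ in every order. Moreover, $f$ has a DNF of width $b$ with at most $m2^b$ terms, and its Tseitin encoding has a CNF with at most $m2^b+1$ clauses. Lemma 1b) applies. ∎

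**Cells.** We now cut rectangles into pieces on which almost every $R_j$ has its expected density.

**Definition 2.** A nonempty set $A$ of assignments to $V$ is *dense outside* $Z\subseteq V$ if its elements agree on $Z$ and, for every $I\subseteq V\setminus Z$, each assignment to $I$ agrees with at most a fraction $2^{-0.95|I|}$ of $A$.

A *cell* is a rectangle $A_1\times A_2$, given with its partition $(X_1,X_2)$ and sets $Z_i\subseteq X_i$ such that $A_i$ is dense outside $Z_i$. The variables in $X_i\setminus Z_i$ are *free on side $i$*. An index $j$ is *good* for the cell if every block of $j$ has at least $b/5$ free variables on each side. Otherwise it is *bad*.

The next claim adapts the uniformity argument of Göös et al. [2016].

**Claim 2.** *If $j$ is good for a cell $c$, then $\mu(c\wedge R_j)=(1\pm2/n)\,p\,\mu(c)$.*

*Proof.* We have $R_j=p\prod_B(1+\varphi(\mathbf x_B))$. Draw $\mathbf x$ uniformly from $c$ and consider a set $\mathcal B$ of $t\ge1$ blocks of $j$. Let $I_i$ be the set of their variables that are free on side $i$, and let $v_i$ be the probability vector of $\mathbf x_{I_i}$. By density, $\|v_i\|_2^2\le2^{-0.95|I_i|}$. The two sides are independent and the blocks are disjoint, so
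$$\mathrm E\Big[\prod_{B\in\mathcal B}\varphi(\mathbf x_B)\Big]=v_1^\top\Big(\bigotimes_{B\in\mathcal B}M_B\Big)v_2,$$
where the $M_B$ are matrices as in Lemma 4. The absolute value is therefore at most $\rho^{2t}2^{(|I_1|+|I_2|)/40}\le\rho^t$, using $|I_1|+|I_2|\le tb$. Summing over all nonempty $\mathcal B$ gives $(1+\rho)^u-1\le2/n$. ∎

*Proof of Lemma 6.* Let $j\in J$. The function $R_{J\setminus\{j\}}$ is a disjoint union of subcubes, each of which fixes exactly the variables in $\bigcup_{i\in J\setminus\{j\}}S_i$. Such a subcube is a cell for every partition. By Lemma 5b), we can choose the partition so that $j$ is good. Claim 2 then gives $\mu(R_J)=(1\pm2/n)\,p\,\mu(R_{J\setminus\{j\}})$, and the lemma follows by induction. ∎

The following is the density-restoring partition of Göös et al. [2017], combined with Lemma 5.

**Claim 3.** *Let $0<d\le n/500$. Every balanced rectangle $r$ contains at most $2^{40d}$ pairwise disjoint cells, with the same partition as $r$, that cover $r$ up to a set of measure at most $2^{1-d}$. Each of these cells has at most $2n$ bad indices.*

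*Proof.* Let $A$ be one side of $r$, on the variables $V$. As long as $|A|>2^{|V|-d}$, take an inclusion-maximal $Z\subseteq V$ such that some assignment to $Z$ agrees with at least a fraction $2^{-0.95|Z|}$ of $A$. Such a set exists since $Z=\emptyset$ qualifies. Remove from $A$ the set $A'$ of elements that agree with this assignment.

By maximality, $A'$ is dense outside $Z$. Moreover,
$$2^{|V|-|Z|}\ge|A'|\ge2^{-0.95|Z|}\,2^{|V|-d}.$$
Hence $|Z|\le20d$ and $|A'|\ge2^{|V|-20d}$, so at most $2^{20d}$ pieces are removed.

The cells are the products of a piece from each side. They miss a set of measure at most $2\cdot2^{-d}$. Each has at least $n/3-20d\ge n/4$ free variables on each side, so we can apply Lemma 5a) to both sides. ∎

**Claim 4.** *For every balanced rectangle $r$ and every $E\subseteq[m]$ with $|E|\le3n$,*
$$\sum_{j\notin E}\mu(r\wedge R_j)\ge(1-7/n)\,mp\,\big(\mu(r)-2^{1-400\Delta}\big).$$

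*Proof.* Apply Claim 3 with $d=400\Delta=n/500$. Each cell has at least $m-5n=(1-5/n)m$ good indices outside $E$. Apply Claim 2 to these and sum over the cells. ∎

We can now explain the proof of Lemma 7. A sparse union of cells can capture many models of $R_j$ only through cells for which $j$ is bad. By Claim 4, the share captured in this way survives when we impose further functions $R_{j'}$ with good indices $j'$. So each of $k$ typical indices claims its own share of their common models. Since the cells are disjoint, the average share is at most about $1/k$.

*Proof of Lemma 7.* Apply Claim 3 with $d=4\Delta$ to every rectangle of $g$. This gives a family $\mathcal C$ of at most $2^{161\Delta}$ pairwise disjoint balanced cells contained in $g$. They cover $g$ up to measure $2^{1-3\Delta}=o(p)$.

For $1\le i\le k$, an *$i$-chain* is a tuple $(c,j_1,\dots,j_i)$ such that $c\in\mathcal C$, the index $j_1$ is bad for $c$, and $j_2,\dots,j_i$ are distinct and good for $c$. Its *weight* is $\mu(c\wedge R_{j_1}\wedge\dots\wedge R_{j_i})$. Let $w_i$ be the total weight of all $i$-chains divided by $(mp)^i$.

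We first relate $w_1$ to $g$. In the sum $\sum_{c,j}\mu(c\wedge R_j)$, the bad indices contribute $w_1mp$. By Claim 2, the good ones contribute at most $2mp\,\mu(g)$. Thus
$$\mu(g\wedge f)\le\big(w_1+2\mu(g)+o(1)\big)\,mp.\tag{2}$$

Next, consider an $i$-chain with $i<k$ and weight $w$. Splitting according to the values of $S_{j_1}\cup\dots\cup S_{j_i}$ writes $c\wedge R_{j_1}\wedge\dots\wedge R_{j_i}$ as a disjoint union of at most $2^{iub}\le2^\Delta$ balanced rectangles. Apply Claim 4 to each of them, where $E$ consists of $j_2,\dots,j_i$ and the bad indices of $c$. It follows that the $(i+1)$-chains extending our chain have total weight at least $(1-7/n)\,mp\,(w-2^{1-399\Delta})$. There are at most $2^{161\Delta}m^i$ many $i$-chains, and $p^{-i}\le2^\Delta$. Summing over them gives
$$w_{i+1}\ge(1-7/n)\big(w_i-2^{1-237\Delta}\big).\tag{3}$$

Finally, fix a set $J$ of $k$ indices and a cell $c$. There are $(k-1)!$ chains with cell $c$ and index set $J$ if exactly one element of $J$ is bad for $c$, and there are none otherwise. Since the cells are disjoint, the chains with index set $J$ have total weight at most $(k-1)!\,\mu(R_J)$. Lemma 6 yields
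$$w_k\le\frac{(k-1)!\binom mk(1+2/n)^kp^k}{(mp)^k}\le\frac1k+o(1).\tag{4}$$
As $k$ is constant, (3) and (4) give $w_1\le1/k+o(1)$. We conclude with (2). ∎

## 6 Small d-DNNFs for Structured Approximations

The FBDD of Theorem 3 uses a different variable order on each branch. We now show that this is unavoidable: for structured circuits, high accuracy does allow defined variables to be forgotten.

**Theorem 5.** *Let $0<\varepsilon,\eta<1$ and let $f$ be a function on $n$ variables. Assume that an encoding of $f$, with any number of defined variables, has a strong $\varepsilon$-approximation computed by a structured d-DNNF of size $s$. Then $f$ has a strong $(\varepsilon+\eta)$-approximation computed by a structured d-DNNF of size*
$$(ns/\eta)^{O(1+n/\log(1/\varepsilon))}.$$

For $s$ and $1/\eta$ polynomial in $n$, the bound is polynomial when $\varepsilon=2^{-\Omega(n)}$, and it is $2^{o(n)}$ when $\varepsilon=n^{-\omega(1)}$. By Theorem 4, the latter condition cannot be relaxed to $\varepsilon\le n^{-a}$ for any fixed $a$.

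We use the standard view of structured circuits as tree automata, see e.g. [Amarilli et al., 2020]. An *automaton* on a vtree has a set of states at each node and a designated state at the root. Each internal node has a set of allowed triples of states for itself and its two children. Each leaf has a set of allowed pairs of a state and a value for its variable. A *run* on an assignment labels every node by a state, with the designated state at the root, so that all these constraints hold.

**Lemma 8.** *Let a structured d-DNNF of size $s$ compute a non-constant function $G$. Then there is an automaton on its vtree, with at most $s+1$ states per node, that has exactly one run on each model of $G$ and no run on any other assignment.*

Let $U$ be a set of vtree nodes that contains the root. The *cluster* of $t\in U$ consists of the nodes whose closest ancestor in $U$ is $t$, where a node counts as its own ancestor. The *successors* of $t$ are the other nodes of $U$ whose parent lies in this cluster.

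**Lemma 9.** *For every vtree on $X\cup Y$ and every integer $1\le\kappa\le n$, there is such a set $U$ with $|U|\le2n/\kappa$ for which every $t\in U$ has at most two successors and at most $2\kappa$ leaves from $X$ in its cluster.*

The idea is to write the projection of $G$ as a union of products with one factor per cluster. Two large products that are nearly disjoint must be nearly disjoint in some factor. There we can remove the intersection at little cost.

*Proof of Theorem 5.* Let $G$ be the given approximation, and let $N(\mathbf x)$ be the number of $\mathbf y$ with $G(\mathbf x,\mathbf y)=1$. At least $|N(\mathbf x)-f(\mathbf x)|$ extensions of $\mathbf x$ are errors, so $\sum_{\mathbf x}|N(\mathbf x)-f(\mathbf x)|\le\varepsilon|f|$. Hence $g=\exists Y.G$ is a strong $\varepsilon$-approximation of $f$, and at most $\varepsilon|f|$ assignments have $N(\mathbf x)\ge2$. If $G$ is constant, then so is $g$ and we are done. Otherwise, set
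$$S=s+1,\qquad\theta=\frac{\eta}{8nS^3},\qquad L=\frac{2S}\theta,\qquad\kappa=\Big\lceil\frac{3n\log L}{\log(1/\varepsilon)}\Big\rceil.$$
It suffices to achieve size $(ns)^{O(1)}2^{O(\kappa)}$. If $\kappa>n$, a complete ordered decision tree for $f$ does this. So assume $\kappa\le n$, apply Lemmas 8 and 9, and let $q=|U|$. Since $q+1\le3n/\kappa$, we have $L^{q+1}\varepsilon\le1$.

*Products.* A *type* at $t\in U$ is a choice of states for $t$ and its successors. There are at most $S^3$ types at $t$. Let $X_t$ be the set of variables of $X$ in the cluster of $t$. For a type $\tau$, let $A_t(\tau)$ be the set of assignments to $X_t$ for which the $Y$-variables and the states in the cluster can be chosen, consistently with $\tau$, so that the constraints of all nodes in the cluster hold.

A *profile* $\sigma$ assigns a state to each node of $U$, with the designated state at the root. It induces a type $\sigma_t$ at each $t\in U$. Let $P_\sigma=\prod_{t\in U}A_t(\sigma_t)$. Then $\mathbf x\in P_\sigma$ if and only if some $(\mathbf x,\mathbf y)$ has a run that extends $\sigma$. Since runs are unique,
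$$\bigcup_\sigma P_\sigma=g,\qquad\sum_\sigma|P_\sigma|\le|G|\le2|f|,\qquad|P_\sigma\cap P_{\sigma'}|\le\varepsilon|f|\ \text{ for }\sigma\ne\sigma'.\tag{5}$$
The last bound holds because every $\mathbf x$ in the intersection has $N(\mathbf x)\ge2$.

*Pruning.* Obtain $A'_t(\tau)$ from $A_t(\tau)$ by removing all sets $A_t(\tau')$ such that $|A_t(\tau)\cap A_t(\tau')|\le\theta|A_t(\tau)|$. Let $P'_\sigma=\prod_tA'_t(\sigma_t)$. Each factor loses at most a fraction $S^3\theta$ of its elements, so each product loses at most a fraction $qS^3\theta\le\eta/4$. By (5), the total loss is at most $\eta|f|/2$.

For nonempty $P_\sigma$, let $e(\sigma)=\sum_t\lfloor\log|A_t(\sigma_t)|\rfloor$. Then $0\le e(\sigma)\le n$ and $2^{e(\sigma)}\le|P_\sigma|\le2^{e(\sigma)+q}$. Call $\sigma$ *heavy* if $P_\sigma$ is nonempty and $2^{e(\sigma)}>\varepsilon\theta^{-q}|f|$. There are at most $S^q$ profiles, so the products of those that are not heavy have total size at most
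$$S^q2^q\theta^{-q}\varepsilon|f|=L^q\varepsilon|f|\le|f|/L\le\eta|f|/2.$$
Let $\tilde f$ be the union of the $P'_\sigma$ over all heavy $\sigma$. It is contained in $g$ and misses at most $\eta|f|$ models of $g$. So it is a strong $(\varepsilon+\eta)$-approximation of $f$.

This union is disjoint. Indeed, suppose that $\mathbf x\in P'_\sigma\cap P'_{\sigma'}$ for distinct heavy profiles. For every $t$, the restriction of $\mathbf x$ to $X_t$ lies in $A_t(\sigma'_t)$ and has not been removed from $A_t(\sigma_t)$. Hence $|A_t(\sigma_t)\cap A_t(\sigma'_t)|>\theta|A_t(\sigma_t)|$. Multiplying over $t$ gives $|P_\sigma\cap P_{\sigma'}|>\theta^q|P_\sigma|>\varepsilon|f|$, which contradicts (5).

*The circuit.* For $t\in U$, a state $\alpha$ at $t$ and $0\le e\le n$, we create a gate $D(t,\alpha,e)$. It is a disjunction over all choices of

- a type $\tau$ at $t$ that gives $t$ the state $\alpha$,
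- an assignment $\mathbf z\in A'_t(\tau)$, and
- integers $0\le e_{t'}\le n$ for the successors $t'$ of $t$ such that $\lfloor\log|A_t(\tau)|\rfloor+\sum_{t'}e_{t'}=e$.

The corresponding disjunct is the conjunction of the term describing $\mathbf z$ with the gates $D(t',\tau(t'),e_{t'})$. The output is the disjunction of the gates for the root, its designated state, and all $e$ with $2^e>\varepsilon\theta^{-q}|f|$.

The circuit has $(ns)^{O(1)}2^{2\kappa}$ gates. If we order and bracket all conjunctions at $t$ in the same way, it is a structured DNNF. A *certificate* is obtained by following, from the output, both inputs of each AND gate and one input of each OR gate. The certificates whose inputs are all true on $\mathbf x$ correspond bijectively to the heavy $\sigma$ with $\mathbf x\in P'_\sigma$. So the circuit computes $\tilde f$, and no assignment satisfies two certificates.

Delete all gates that lie in no satisfiable certificate. Suppose that the inputs of a remaining OR gate had a common model. Take a satisfiable certificate through this gate. By decomposability, we could change it below the gate in two different ways and obtain two certificates with a common model. This is impossible, so the circuit is deterministic. ∎

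## 7 Conclusion

Defined variables do not change the error budget of a strong approximation, but they can change its size exponentially. For general d-DNNFs, this happens even when the encoding is approximated with exponentially small error. Eliminating defined variables can thus destroy all small approximations, although it never increases the size of the smallest exact d-DNNF. For structured d-DNNFs, exponentially small error is enough to forget them with polynomial overhead.

Several questions remain. We know that Theorem 5 is tight, up to the constant in the exponent, for polynomial size and inverse polynomial or exponentially small error. Is it also tight in between? Next, Theorem 3 uses logarithmically many defined variables, while the error in Theorem 2 is only $O(1/n)$. Can a single variable give an exponential gap at exponentially small error? Finally, it would be interesting to see whether compilers can exploit Lemma 1 by choosing encodings that suit approximation.

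## References

- A. Amarilli, F. Capelli, M. Monet, P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.*, 2020.
- S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.
- A. Darwiche, P. Marquis. A knowledge compilation map. *JAIR*, 2002.
- A. de Colnet, S. Mengel. Lower bounds for approximate knowledge compilation. *IJCAI*, 2020.
- M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- R. Kiesel, T. Eiter. Knowledge compilation and more with SharpSAT-TD. *KR*, 2023.
- H. Klauck. A strong direct product theorem for disjointness. *STOC*, 2010.
- J.-M. Lagniez, E. Lonca, P. Marquis. Definability for model counting. *Artif. Intell.*, 2020.
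- J. Leland, Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.
- S. Mengel, H. Vinall-Smeeth. New compilation lower bounds for lineages. arXiv:2612.18629, 2026.
- U. Oztok, A. Darwiche. On compiling DNNFs without determinism. arXiv:1709.07092, 2017.
- K. Pipatsrisawat, A. Darwiche. New compilation languages based on structured decomposability. *AAAI*, 2008.
- M. Sauerhoff. Approximation of Boolean functions by combinatorial rectangles. *Theor. Comput. Sci.*, 2003.
- T. van Bremen, Y. Pote. DNFs and d-Ds are superpolynomially separated. arXiv:2612.05167, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendices

### Missing Proofs of Section 4

*Proof of Lemma 3.* Choose the $m$ orders independently and uniformly. Two paths share fewer than two edges in expectation. By Markov's inequality, the first property holds with probability $1-o(1)$.

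Fix a balanced partition $(X_1,X_2)$. Recording the side of each variable along a random path gives a uniform word among $\binom n{|X_1|}\ge2^{0.91n}$ words, for large $n$. At most $2\sum_{i<n/20}\binom ni\le2^{0.29n}$ words have fewer than $n/20$ alternations. So two given paths both have fewer than $n/20$ crossing edges with probability at most $2^{-1.24n}$. A union bound over the at most $2^n$ partitions and $m^2$ pairs of paths finishes the proof. ∎

### Missing Proofs of Section 5

*Proof of Lemma 4.* Set each value of $h$ to $1$ independently with probability $\rho$. Fix $I_1,I_2$ and the other inputs. Let $N_i=2^{|I_i|}$ and let $A$ be the resulting $N_1\times N_2$ matrix of values of $h-\rho$.

We use the standard net argument [Vershynin, 2018, Chapter 4]. The two unit spheres have $1/4$-nets of sizes at most $9^{N_1}$ and $9^{N_2}$, and $\|A\|$ is at most twice the maximum of $v^\top Aw$ over these nets. For unit vectors $v,w$, Hoeffding's inequality gives $\Pr[v^\top Aw\ge t]\le e^{-2t^2}$. Taking $t=2\sqrt{N_1+N_2}$, we get $\|A\|\le4\sqrt{N_1+N_2}$ except with probability $e^{-5(N_1+N_2)}$.

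Since $N_i\ge2^{b/5}$ and there are at most $4^b$ matrices to consider, some $h$ satisfies all these bounds. For this $h$,
$$\frac{\|A/\rho\|}{\sqrt{N_1N_2}}\le\frac4\rho\sqrt{2\cdot2^{-b/5}}=4\sqrt2\,\rho^3\le\rho^2.\qquad∎$$

*Proof of Lemma 5.* For each $j$ independently, choose a uniformly random sequence of $ub$ distinct variables and cut it into $u$ blocks. We use the following bound of Hoeffding [1963]: a uniformly random $b$-subset of $X$ has at most $(|W|/n-t)b$ elements in a fixed set $W$ with probability at most $e^{-2t^2b}$.

For a), fix $W$. A block has fewer than $b/5$ variables in $W$ with probability at most $e^{-b/200}\le n^{-10}$. So an index fails with probability at most $n^{-9}$, and at least $n$ indices fail with probability at most $(mn^{-9})^n=n^{-7n}$. There are at most $2^n$ sets $W$.

For b), fix $J$, $j$ and the sets $S_i$ for $i\ne j$. Those with $i\in J$ cover at most $kub\le n/4$ variables. So a given block of $j$ fails with probability at most $e^{-b/8}\le n^{-125k}$. There are $O(n^{2k+1})$ choices for $J$, $j$ and the block.

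Both properties therefore hold with probability $1-o(1)$. ∎

### Missing Proofs of Section 6

*Proof of Lemma 8.* Propagate constants, so that every gate mentions a variable. The states at a node $t$ are the gates all of whose variables lie below $t$, together with an extra state $\top$ for the constant $1$. The designated state is the output gate. At a leaf, a state is allowed with those values that make it true.

Let $t$ have children $t_1,t_2$. We show by induction on the circuit that each state $\alpha$ at $t$ is a disjoint disjunction of conjunctions $\alpha_1\wedge\alpha_2$, where $\alpha_i$ is a state at $t_i$. If $\alpha$ is itself a state at $t_1$ or $t_2$, take its conjunction with $\top$. Otherwise $\alpha$ has variables below both children. If it is an OR gate, combine the disjunctions for its two inputs, which are disjoint by determinism. If it is an AND gate, then the vtree node that separates its inputs must be $t$, so $\alpha$ already has the required form.

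Allow at $t$ the triples $(\alpha,\alpha_1,\alpha_2)$ obtained in this way. By induction on the vtree, the number of valid labelings of the subtree of $t$ that give $t$ the state $\alpha$ equals the truth value of $\alpha$. ∎

*Proof of Lemma 9.* Traverse the vtree bottom-up. Mark a node whenever its subtree contains at least $\kappa$ leaves from $X$ that are not yet in the subtree of a marked node. Each marked node takes between $\kappa$ and $2\kappa$ such leaves, and fewer than $\kappa$ remain at the end. So the number $M$ of marked nodes satisfies $1\le M\le n/\kappa$.

Let $U$ consist of the marked nodes, their pairwise lowest common ancestors, and the root. The common ancestors add at most $M-1$ nodes, so $|U|\le2M$. Adding nodes only subdivides clusters, so each cluster has at most $2\kappa$ leaves from $X$. Since $U$ is closed under lowest common ancestors, a node of $U$ has at most one successor in each of its two subtrees. ∎
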